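\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\vol}{vol}

\title[Rational functions in the objective space]{Short rational generating functions in objective spaces of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multiobjective integer programming, generating functions, hypervolume, lattice ideals}
\subjclass[2020]{90C29, 90C10, 05A15, 13D02}

\begin{document}

\begin{abstract}
This paper studies the region of the objective space that is dominated by the feasible solutions of a multiobjective integer linear program. We prove that its generating function, and those of all its multigraded Betti numbers, can be computed in polynomial time when only the number of decision variables is fixed. The dimension of the region itself is part of the input. We deduce that the exact hypervolume of an integer or mixed-integer linear program with a fixed number of variables is computable in polynomial time, for any number of objectives. So is the probability that an integer program with a fixed number of variables and arbitrarily many independent random right-hand sides is feasible. The same construction gives polynomial algorithms for the Betti numbers, the regularity and the Hilbert function of lattice ideals of fixed codimension in any number of variables.
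\end{abstract}

\maketitle

\section*{Introduction}

Barvinok \cite{barvinok94} showed that the integer points of a rational polytope of fixed dimension can be stored, in polynomial time, in a short sum of rational functions, from which they can be counted. Barvinok and Woods \cite{bw03} extended this to the image of those points under a linear map. Their projection theorem yields polynomial algorithms for affine semigroups, test sets and toric ideals \cite{bw03,toric04}. It needs a bound on the number of all the variables: those that are eliminated and those that are kept.

De Loera, Hemmecke and K\"oppe \cite{dhk09} applied the projection theorem to the multiobjective program
\[
\min\{Cx : x\in P\cap\Z^n\},\qquad C\in\Z^{k\times n},
\]
and encoded its nondominated solutions in polynomial time for fixed $n$ and $k$. Blanco and Puerto \cite{bp07} proved that the number $k$ of objectives need not be fixed. Their argument uses the fact that the set to be encoded lies in $\Z^n$, however many objectives there are. Many questions, however, concern the \emph{dominated region}
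\[
D=\{y\in\R^k : Cx\le y \text{ for some } x\in P\cap\Z^n\},
\]
which has dimension $k$. This region appears in three areas.

In multiobjective optimization, the volume of $D$ below a reference point is the hypervolume, a standard measure of the quality of a front \cite{gfp}. The hypervolume of the complete front is the value against which approximations are compared. When $k$ is part of the input, computing the hypervolume is \#P-hard even for an explicit list of points \cite{bf10}; see \cite{emmerich26} for recent lower bounds. In our setting the list may also be exponentially long.

In parametric and stochastic programming, $D$ is the set of right-hand sides for which an integer program is feasible. Eisenbrand and Shmonin \cite{es08}, extending work of Kannan \cite{kannan90}, decide whether a polyhedron is contained in $D$ with only $n$ fixed. As far as we know, no counting counterpart of their theorem was available. Expected optimal values under independent random data are \#P-hard to compute in general \cite{hkw16}.

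In commutative algebra one takes $P=\R^n$. The integer points of $D$, modulo the lattice $C\Z^n$, then form a semigroup with $k$ generators, whose defining ideal has codimension $n$ if $C$ has rank $n$. The polynomial algorithms of \cite{bw03,toric04} fix $k$. For variable $k$, explicit descriptions are known in very small codimension, such as the resolutions of Peeva and Sturmfels \cite{ps98} for $n=2$ and the sumset formula of Curran and Goldmakher \cite{cg21} for $n=1$.

Our purpose is to show that fixing $n$ is enough in all three areas. The main result, Theorem~\ref{theo:main}, computes in polynomial time short rational functions $B_0,\dots,B_{2^n-1}$ such that
\[
\sum_{y\in D\cap\Z^k}z^y=\frac{B_0(z)-B_1(z)+B_2(z)-\cdots}{(1-z_1)\cdots(1-z_k)} .
\]
Here $B_i$ is the generating function of the $i$th multigraded Betti numbers of $D$. The first term, $B_0$, encodes the efficient front and is essentially what is obtained in \cite{dhk09,bp07}. The other terms correct for the overlaps between the orthants that make up $D$. For fixed $n$ and arbitrary $k$, we obtain exact polynomial algorithms for:
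\begin{itemize}
\item the hypervolume, also with a fixed number of additional continuous variables;
\item the probability of feasibility and the expected optimal value of an integer program with $k$ independent random right-hand sides having piecewise polynomial laws;
\item the Betti numbers, Cohen--Macaulayness, regularity and Hilbert function of a lattice ideal of codimension $n$ in $k$ variables;
\item the size of the image of a $k$-dimensional integer box under a linear map with an $n$-dimensional kernel.
\end{itemize}

Several ingredients are known. The bound $2^n$ comes from the parity argument behind the theorem of Doignon, Bell and Scarf \cite{doignon73,bell77,scarf77}. We use it in the form in which Peeva and Sturmfels \cite{ps98} bound the projective dimension of a lattice ideal. Alternating formulas for Hilbert series over complexes of lattice points appear in \cite{bs98,sw06}. Betti numbers are used to shorten inclusion--exclusion in \cite{sw09}, and monomial ideals are related to multiobjective optimization in \cite{jl20}.

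The new step is algorithmic. The Betti numbers at a point $y$ are defined by $2^k$ feasibility questions, whereas Boolean combinations of an unbounded number of short rational functions are intractable in general \cite{np18}. We represent every relevant $y$ by a unique tuple of at most $2^n$ feasible solutions. On each cell of a hyperplane arrangement of polynomial size, these tuples are recognized by at most $2^n+1$ feasibility questions in fixed dimension, and their Betti numbers are constant. One of these questions adds up slacks, as is done in \cite{bp07} to express strict dominance.

Section~1 collects the operations on rational functions that we need. Section~2 introduces the Betti numbers of the dominated region and the tuples that represent them. The main theorem is proved in Section~3. Section~4 treats hypervolumes and random right-hand sides, and Section~5 treats semigroups and lattice ideals. The degrees of our polynomial bounds grow quickly with $n$, and we make no claim of practical efficiency.

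\section{Operations with short rational functions}

The generating function of a finite set $S\subset\Z^d$ is $f(S;z)=\sum_{x\in S}z^x$. A \emph{short rational function} is an expression
\begin{equation}\label{eq:short}
\sum_{i\in I}\gamma_i\,\frac{z^{u_i}}{\prod_{j}(1-z^{v_{ij}})},
\end{equation}
where $\gamma_i\in\Q$, the vectors $u_i$ and $v_{ij}\neq0$ are integral, and the number of factors in each denominator is bounded in terms of the fixed parameters only. We say that $S$ is \emph{encoded} if $f(S;z)$ is given in this form. Polytopes are given by inequalities, whose number is never fixed.

\begin{theo}[Theorem 1.7 in \cite{bw03}]\label{theo:proj}
Fix $d$. Given a rational polytope $Q\subset\R^d$ and an integer matrix $V$ with $d$ columns, the set $V(Q\cap\Z^d)$ can be encoded in polynomial time.
\end{theo}

\begin{theo}[Theorems 3.6 and 2.6 in \cite{bw03}]\label{theo:ops}
Fix $d$ and $d'$. Given encoded sets $S,S'\subset\Z^d$ and $V\in\Z^{d'\times d}$, one can in polynomial time
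\begin{enumerate}
\item[(a)] encode $S\cap S'$, and hence $S\setminus S'$;
\item[(b)] compute $|S|$, and write $\sum_{x\in S}z^{Vx}$ as a short rational function.
\end{enumerate}
\end{theo}

The next three lemmas are standard, and we state them in the form in which they will be used.

\begin{lemma}\label{lemma:subst}
Part (b) of Theorem~\ref{theo:ops} also holds when $d'$ is part of the input.
\end{lemma}

\begin{proof}
We may assume $V\ne0$. Using the Hermite normal form, write $V=UV'$, where the columns of $U$ are a basis of the lattice $V\Z^d$. The integer matrix $V'$ has at most $d$ rows, so Theorem~\ref{theo:ops} applies to it. In the result, replace every exponent $v$ by $Uv$. No denominator vanishes, because $U$ is injective.
\end{proof}

\begin{lemma}\label{lemma:cells}
Fix $d$. Given a rational polytope $Q\subset\R^d$ and $N$ integer affine forms, one can compute in polynomial time polytopes whose sets of integer points partition $Q\cap\Z^d$, and on each of which every form has a constant sign in $\{-,0,+\}$.
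\end{lemma}

\begin{proof}
The forms take $O(N^d)$ sign vectors on $\R^d$. These are found by inserting the forms one at a time and solving linear programs. For each sign vector, add to $Q$ the conditions that the forms are $\le-1$, $=0$ or $\ge1$, accordingly.
\end{proof}

A function $g:\Z\to\Q$ is \emph{piecewise polynomial} if $\Z$ is split into finitely many intervals on each of which $g$ is a polynomial. Such a function is given by the endpoints, in binary, and the full list of rational coefficients of each polynomial.

\begin{lemma}\label{lemma:sum}
Fix $d$. Given an encoded set $S\subseteq[-R,R]^d\cap\Z^d$, the number $R$, integer affine forms $\lambda_1,\dots,\lambda_k$ and piecewise polynomial functions $g_1,\dots,g_k$, one can compute in polynomial time
\[
\sum_{x\in S}\ \prod_{j=1}^k g_j(\lambda_j(x)).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemma:cells} to the forms $\lambda_j-t$, where $t$ runs over the endpoints for $g_j$, and intersect $S$ with each of the resulting polytopes. On each piece the product is one polynomial in $d$ variables. Its degree $N$ is at most the input size, so it can be expanded in polynomial time.

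It remains to sum the monomials of degree at most $N$ over an encoded set $S'$. Such sums are computed in \cite{dhkw06}; here is a short argument. Choose $v_0\in\Z^d$ orthogonal to none of the vectors $v_{ij}$ in \eqref{eq:short}. For a large integer $q$ of polynomial size, every $v\in qv_0+\{0,\dots,N\}^d$ has the same property. Substitute $z_h=e^{\tau v_h}$ in \eqref{eq:short} and expand each term as a Laurent series in $\tau$ up to order $N$. This gives $\sum_{x\in S'}\langle v,x\rangle^l$ for all $l\le N$. Interpolation in $v$ gives the required sums.
\end{proof}

\section{Multiobjective problems and their dominated regions}

Let $A\in\Z^{m\times n}$ and $b\in\Z^m$ define a polytope $P=\{x\in\R^n:Ax\le b\}$, and put $X=P\cap\Z^n$. Let $C\in\Z^{k\times n}$ have rows $c_1,\dots,c_k$. We consider the problem
\begin{equation}\label{eq:moilp}
\min\ (c_1x,\dots,c_kx)\quad\text{s.t.}\quad x\in X .
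\end{equation}
A solution $x\in X$ is \emph{nondominated} if no $x'\in X$ satisfies $Cx'\le Cx$ and $Cx'\ne Cx$. The vector $Cx$ is then called \emph{efficient}. The dominated region is $D=CX+\R^k_+$. We write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a statement, and $e_J$ for the incidence vector of $J\subseteq\{1,\dots,k\}$. Maxima of vectors are taken componentwise.

For $y\in\Z^k$ let $X(y)=\{x\in X:Cx\le y\}$. The \emph{slack set} of $x\in X(y)$ is
\[
\sigma_y(x)=\{j: c_jx<y_j\}.
\]
The subsets of the slack sets form the simplicial complex
\[
\Gamma_y=\{J\subseteq\{1,\dots,k\}: y-e_J\in D\}.
\]
Its facets, that is, its maximal faces, are the maximal slack sets. If $y\notin D$, it has no faces at all. Fix a field $\K$ and define, for $i\geq 0$,
\[
\beta_i(y)=\dim_\K\widetilde H_{i-1}(\Gamma_y;\K),\qquad
\chi(y)=\sum_{i\ge0}(-1)^i\beta_i(y)=\sum_{J\in\Gamma_y}(-1)^{|J|}.
\]
The last equality is the Euler--Poincar\'e formula. The numbers $\beta_i(y)$ are the multigraded Betti numbers of the $\K[z_1,\dots,z_k]$-module generated by the monomials $z^{Cx}$, $x\in X$ \cite[Theorem 1.34]{ms05}. We call them the \emph{Betti numbers of $D$}.

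\begin{lemma}\label{lemma:ie}
The number $\beta_0(y)$ is $1$ if $y$ is efficient and $0$ otherwise. Moreover, for every $\eta\in\R^k$,
\begin{equation}\label{eq:ie}
[\eta\in D]=\sum_{y\in\Z^k}\chi(y)\,[y\le\eta].
\end{equation}
\end{lemma}

\begin{proof}
The group $\widetilde H_{-1}(\Gamma_y;\K)$ is nonzero exactly when $\Gamma_y=\{\emptyset\}$, and then it has dimension one. This happens when $X(y)$ is nonempty and all its points satisfy $Cx=y$, that is, when $y$ is efficient.

Only finitely many integer points of $D$ lie below $\eta$, and $\chi(y)=\sum_J(-1)^{|J|}[y-e_J\in D]$. Hence the sum in \eqref{eq:ie} is finite and telescopes in each coordinate. Its value is $[\lfloor\eta\rfloor\in D]$, which equals $[\eta\in D]$ because $CX\subset\Z^k$.
\end{proof}

We call $y\in D\cap\Z^k$ \emph{critical} if no index belongs to all the facets of $\Gamma_y$. For each facet $F$ of $\Gamma_y$, take the lexicographically smallest $x\in X(y)$ with $\sigma_y(x)=F$. For critical $y$, these points, listed in increasing lexicographic order, form the \emph{frame} $\bx=(x^1,\dots,x^s)$ of $y$.

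\begin{lemma}\label{lemma:parity}
If $y$ is not critical, then $\beta_i(y)=0$ for all $i$. If $y$ is critical and has frame $(x^1,\dots,x^s)$, then
\[
s\le 2^n\qquad\text{and}\qquad y=\max(Cx^1,\dots,Cx^s).
\]
In particular, critical vectors and frames are in bijection.
\end{lemma}

\begin{proof}
If $y$ is not critical, then $\Gamma_y$ has no faces or is a cone, so its reduced homology vanishes.

Let $y$ be critical. Each index $j$ is missing from some facet $\sigma_y(x^i)$, and then $c_jx^i=y_j$. This proves the formula for $y$. Suppose that $x^i\equiv x^{i'}\pmod 2$ with $i\ne i'$. The midpoint of these two points belongs to $X(y)$, and its slack set is $\sigma_y(x^i)\cup\sigma_y(x^{i'})$. This is impossible, since the union of two distinct facets is not a face. Hence $s\le2^n$.
\end{proof}

The frames of length one are nondominated solutions, one for each efficient vector. Frames of length $2^n$ do occur. Take $X=\{0,1\}^n$ and, as objectives, the Hamming distances to the $2^n$ points of $X$, which are linear on $X$ up to constants. At the vector $y$ where all the distances are bounded by $n$, the complex $\Gamma_y$ is the boundary of a simplex with $2^n$ vertices.

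\section{A short rational function expression of the dominated region}

We first describe the frames without reference to the complex $\Gamma_y$.

\begin{lemma}\label{lemma:frames}
Let $x^1,\dots,x^s\in X$ be strictly increasing in the lexicographic order. Put $y=\max_i Cx^i$ and $F_i=\sigma_y(x^i)$. Then $(x^1,\dots,x^s)$ is a frame if and only if the following conditions hold.
\begin{enumerate}
\item[(i)] $F_i\not\subseteq F_{i'}$ whenever $i\neq i'$.
\item[(ii)] No $x\in X$ satisfies
\begin{equation}\label{eq:missing}
Cx\le y,\qquad \sum_{j\notin F_i}(y_j-c_jx)\ge1\quad\text{for all } i=1,\dots,s.
\end{equation}
\item[(iii)] For each $i$, no $x\in X$ satisfies
\begin{equation}\label{eq:smaller}
Cx\le y-e_{F_i},\qquad x<_{\rm lex}x^i.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:parity}, the only vector of which the tuple can be the frame is $y$. For $x\in X(y)$, every term $y_j-c_jx$ is a nonnegative integer. So the $i$th sum in \eqref{eq:missing} is at least $1$ exactly when $\sigma_y(x)\not\subseteq F_i$. Thus (ii) says that every slack set is contained in some $F_i$. The $F_i$ are slack sets themselves, so (i) and (ii) together say that $F_1,\dots,F_s$ are the facets of $\Gamma_y$, without repetition.

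Assume this is so. Then $y$ is critical, because each $y_j$ is attained by some $x^i$. By maximality of $F_i$, the points $x\in X$ with $Cx\le y-e_{F_i}$ are those of $X(y)$ whose slack set equals $F_i$. Hence (iii) says that $x^i$ is the lexicographically smallest of them.
\end{proof}

\begin{theo}\label{theo:main}
Fix $n$, and let $m$ and $k$ be part of the input. Given $A$, $b$ and $C$, one can compute in polynomial time a family of encoded sets $T_\alpha\subset\Z^{ns_\alpha}$ with $s_\alpha\le2^n$, matrices $Y_\alpha\in\Z^{k\times ns_\alpha}$ and integers $\beta_i^\alpha\geq 0$ with the following properties.
\begin{enumerate}
\item[(a)] The sets $T_\alpha$ partition the set of frames of Problem~\eqref{eq:moilp}.
\item[(b)] The critical vector of a frame $\bx\in T_\alpha$ is $Y_\alpha\bx$, and $\beta_i(Y_\alpha\bx)=\beta^\alpha_i$ for all $i$.
\end{enumerate}
Consequently, each $B_i(z)=\sum_{y\in\Z^k}\beta_i(y)z^y$ can be computed in polynomial time as a short rational function. One has $B_i=0$ for $i\ge2^n$, and
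\begin{equation}\label{eq:gf}
\sum_{y\in D\cap\Z^k}z^y=\frac{\sum_{i=0}^{2^n-1}(-1)^iB_i(z)}{\prod_{j=1}^k(1-z_j)} .
\end{equation}
\end{theo}

\begin{proof}
By linear programming, find an integer $R\geq1$ with $P\subseteq[-R,R]^n$. Put
\[
\ell(x)=\sum_{h=1}^n(2R+1)^{n-h}x_h .
\]
For $x,x'\in X$, we have $x<_{\rm lex}x'$ if and only if $\ell(x)\le\ell(x')-1$. We treat each length $s\in\{1,\dots,2^n\}$ separately.

\emph{Step 1: cells.} Apply Lemma~\ref{lemma:cells} to the polytope
\begin{equation}\label{eq:ordered}
\{(x^1,\dots,x^s)\in P^s:\ \ell(x^i)\le\ell(x^{i+1})-1\text{ for } i<s\}\subset\R^{ns}
\end{equation}
and the forms $c_jx^i-c_jx^{i'}$, of which there are at most $ks^2$. We obtain polynomially many polytopes $Q_\alpha$. On $Q_\alpha$, for each $j$, the set of indices $i$ that maximize $c_jx^i$ is constant. Therefore $y=\max_iCx^i$ equals $Y_\alpha\bx$ for an integer matrix $Y_\alpha$, and the sets $F_i=\sigma_y(x^i)$ do not depend on $\bx\in Q_\alpha$. Both are read from the sign vector. Discard the cells on which condition (i) of Lemma~\ref{lemma:frames} fails.

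\emph{Step 2: frames.} Fix a remaining cell. Substitute $y=Y_\alpha\bx$ in \eqref{eq:missing} and \eqref{eq:smaller}, and express the lexicographic order by $\ell$. As the sets $F_i$ are constant, we get $s+1$ systems of linear inequalities in $(\bx,x)\in Q_\alpha\times P$. They define polytopes of polynomial encoding size, in dimension $ns+n\le n(2^n+1)$.

Let $E_0,\dots,E_s$ be the projections of their integer points onto the $\bx$-variables. By Lemma~\ref{lemma:frames}, the set of frames in $Q_\alpha$ is
\begin{equation}\label{eq:T}
T_\alpha=(Q_\alpha\cap\Z^{ns})\setminus(E_0\cup\dots\cup E_s).
\end{equation}
Theorem~\ref{theo:proj} encodes $Q_\alpha\cap\Z^{ns}$ and each $E_i$. Then $s+1$ applications of Theorem~\ref{theo:ops}(a) encode $T_\alpha$. Their number is bounded in terms of $n$, so the time is polynomial. This proves (a).

\emph{Step 3: Betti numbers.} Let $\bx\in T_\alpha$ and $y=Y_\alpha\bx$. The complex $\Gamma_y$ is the union of the simplices on $F_1,\dots,F_s$. Consider the nerve
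\[
N_\alpha=\{\emptyset\}\cup\Big\{I\subseteq\{1,\dots,s\}: I\ne\emptyset,\ \bigcap_{i\in I}F_i\ne\emptyset\Big\}.
\]
If $s=1$, then $F_1=\emptyset$ and $\Gamma_y=N_\alpha=\{\emptyset\}$. If $s\ge2$, all the $F_i$ are nonempty, and every nonempty intersection of the simplices is a simplex. By the nerve theorem \cite[Theorem 10.6]{bjorner95}, $\Gamma_y$ and $N_\alpha$ are then homotopy equivalent. In both cases
\[
\beta_i(y)=\beta_i^\alpha:=\dim_\K\widetilde H_{i-1}(N_\alpha;\K).
\]
The complex $N_\alpha$ depends only on $\alpha$ and has at most $2^n$ vertices, so these numbers are computed directly. This proves (b). No index lies in all the $F_i$, so $N_\alpha$ has dimension at most $s-2$. Hence $\beta_i^\alpha=0$ for $i\ge s$.

\emph{Step 4: the objective space.} By Lemma~\ref{lemma:parity}, (a) and (b),
\begin{equation}\label{eq:B}
B_i(z)=\sum_\alpha\beta_i^\alpha\sum_{\bx\in T_\alpha}z^{Y_\alpha\bx}.
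\end{equation}
Lemma~\ref{lemma:subst} writes each inner sum as a short rational function. Finally, \eqref{eq:gf} is identity \eqref{eq:ie} multiplied by $z^\eta$ and summed over $\eta\in\Z^k$.
\end{proof}

The construction is summarized in Algorithm~\ref{alg:frames}.

\begin{algorithm}[ht]
\caption{Encoding the dominated region}\label{alg:frames}
\KwIn{$A\in\Z^{m\times n}$, $b\in\Z^m$, $C\in\Z^{k\times n}$}
\For{$s=1,\dots,2^n$}{
Split the polytope \eqref{eq:ordered} into cells $Q_\alpha$ by the signs of the forms $c_jx^i-c_jx^{i'}$\;
\For{each cell whose sets $F_1,\dots,F_s$ are pairwise incomparable}{
Encode $E_0,\dots,E_s$, and then $T_\alpha$ by \eqref{eq:T}\;
Compute $Y_\alpha$ and the homology of $N_\alpha$\;
}}
\KwOut{The data $T_\alpha$, $Y_\alpha$, $\beta_i^\alpha$ and the functions \eqref{eq:B}}
\end{algorithm}

As an illustration, let $X=\{0,\dots,N\}\subset\Z$, and let the column $C$ have entries of both signs. The frames are the points $(x)$ and the pairs $(x,x+1)$. With $C^+=\max(C,0)$,
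\[
B_0(z)=\frac{1-z^{(N+1)C}}{1-z^{C}},\qquad B_1(z)=z^{C^+}\,\frac{1-z^{NC}}{1-z^{C}} .
\]

\section{Computing the hypervolume and other measures of the dominated region}

The \emph{hypervolume} of Problem~\eqref{eq:moilp} with respect to $r\in\Q^k$ is $\vol\{y\in D:y\le r\}$. The denominator in \eqref{eq:gf} has $k$ factors, so Theorem~\ref{theo:ops} cannot be used to intersect $D$ with a box. We sum over the frames instead. The number $k$ then appears as the degree of a polynomial in a fixed number of variables.

Call a finite measure $\mu$ on $\R$ \emph{piecewise polynomial} if the function $t\mapsto\mu([t,\infty))$ on $\Z$ is piecewise polynomial. The measure is given by this function. Examples are Lebesgue measure on a rational interval, counting measure on the integers of an interval, and any finitely supported distribution with rational data.

\begin{theo}\label{theo:measure}
Fix $n$. Given $A$, $b$, $C$ and piecewise polynomial measures $\mu_1,\dots,\mu_k$, the number $(\mu_1\times\dots\times\mu_k)(D)$ can be computed exactly in polynomial time. In particular, this holds for:
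\begin{enumerate}
\item[(a)] the hypervolume, and the volume and the number of integer points of $D$ in any rational box;
\item[(b)] the probability that the program $\min\{c_0x: x\in X,\ Cx\le\xi\}$ is feasible and, if that probability is positive, its expected optimal value given feasibility. Here $c_0\in\Z^n$, and $\xi_1,\dots,\xi_k$ are independent with piecewise polynomial laws.
\end{enumerate}
\end{theo}

\begin{proof}
Put $g_j(t)=\mu_j([t,\infty))$ and $\chi^\alpha=\sum_i(-1)^i\beta_i^\alpha$. Integrating \eqref{eq:ie} and using Theorem~\ref{theo:main}, we get
\begin{equation}\label{eq:measure}
(\mu_1\times\dots\times\mu_k)(D)=\sum_\alpha\chi^\alpha\sum_{\bx\in T_\alpha}\ \prod_{j=1}^kg_j\big((Y_\alpha\bx)_j\big).
\end{equation}
Each inner sum is computed by Lemma~\ref{lemma:sum}.

For (a), take Lebesgue or counting measure on the sides of the box. For the hypervolume, the box runs from a lower bound for $Cx$ on $P$ up to $r$.

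In (b), the probability is the measure of $D$ under the law of $\xi$. Let $v(\xi)$ be the optimal value, and let $L\le c_0x\le U$ on $P$, with $L,U\in\Z$. Add $c_0$ as a further objective, with Lebesgue measure on $[L,U]$. By Fubini's theorem, the measure of the new dominated region is the integral of $U-v(\xi)$ over the event that the program is feasible. This determines the conditional expectation.
\end{proof}

\begin{remark}[Correlated right-hand sides]
The probability in (b) can also be computed for $\xi=W\theta+\zeta$. Here $W$ is an integer matrix, $\theta$ is uniform on the set $\Theta$ of integer points of a polytope in fixed dimension, and $\theta,\zeta_1,\dots,\zeta_k$ are independent, the $\zeta_j$ having piecewise polynomial laws. In \eqref{eq:measure}, replace $Y_\alpha\bx$ by $Y_\alpha\bx-W\theta$, sum over $T_\alpha\times\Theta$, and divide by $|\Theta|$. For constant $\zeta$, this is the counting problem solved in \cite{bw03}.
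\end{remark}

\begin{remark}[Low dimension alone does not suffice]
It matters that $X$ consists of \emph{all} the integer points of a polytope. If $X$ is an explicit list of points of $\Z^4$, then computing the volume of $D$ in a cube is \#P-hard.

Indeed, take a graph with vertices $1,\dots,N$ and $k$ edges, and let $X=\{(v,v^2,v^3,v^4):1\le v\le N\}$. To the edge $\{a,a'\}$ assign the objective $-(v-a)^2(v-a')^2$. It is affine on $X$, and its constant term can be removed by translating the cube. Its value is $0$ at the ends of the edge and at most $-1$ at the other vertices. So $y\in[-1,1]^k$ lies outside $D$ exactly when the edges $e$ with $y_e<0$ cover all the vertices. The volume of $D$ in this cube is $2^k$ minus the number of edge covers, which is \#P-hard to compute \cite{bd97}.
\end{remark}

Next, we allow continuous variables, so that the front may be infinite. We refine the continuous variables to a grid, as in \cite{dhkw08}. Lemma~\ref{lemma:parity} then turns the approximation into an exact answer.

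\begin{theo}\label{theo:mixed}
Fix $n$ and $p$. Let $P=\{(x,w)\in\R^n\times\R^p:Ax+A'w\le b\}$ be a polytope, where all data are integral, and let
\[
D=\{y\in\R^k: Cx+C'w\le y\text{ for some }(x,w)\in P\text{ with }x\in\Z^n\}.
\]
The volume of $D$ in a given rational box $[l,r]$, and in particular the hypervolume, can be computed exactly in polynomial time.
\end{theo}

\begin{proof}
After scaling the objectives, we may assume that $l,r\in\Z^k$ and that $l_j<r_j$ for all $j$. Put $V=\vol(D\cap[l,r])$. Let $a'_h$ and $c'_j$ be the rows of $A'$ and $C'$. Form the matrix whose rows are the linear forms
\begin{equation}\label{eq:rows}
a'_hw^i,\qquad c'_jw^i,\qquad c'_jw^i-c'_jw^{i'}\qquad(1\le i,i'\le2^n)
\end{equation}
in the variables $w^1,\dots,w^{2^n}\in\R^p$. Let $\Delta$ be the product of the absolute values of all its nonzero minors. The number of columns is fixed, so $\Delta$ is computable in polynomial time.

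\emph{Step 1: $k!\,\Delta^kV$ is an integer.} For $x\in\Z^n$, let $D_x$ be the set of $y\in[l,r]$ such that $Cx+C'w\le y$ for some $w$ with $(x,w)\in P$. Eliminating $w$ gives integer data $G$, $W$, $g$ with
\[
y\in D_x\iff Gx\le Wy+g .
\]
We only need their existence. Apply Lemmas~\ref{lemma:ie} and~\ref{lemma:parity} to the objective matrix $G$, on a box containing all feasible $x$, and put $\eta=Wy+g$. For a frame $(x^1,\dots,x^s)$, the inequality $\max_iGx^i\le Wy+g$ says that $y$ lies in every $D_{x^i}$. Hence the indicator function of $D\cap[l,r]$ is a finite integer combination of the indicator functions of sets $D_{x^1}\cap\dots\cap D_{x^s}$ with $s\le2^n$.

Such a set is the projection onto the $y$-variables of the polytope
\[
\{(w^1,\dots,w^s,y):\ A'w^i\le b-Ax^i,\ \ Cx^i+C'w^i\le y\ \text{ for all }i,\ \ l\le y\le r\}.
\]
At a vertex of this polytope, each $y_j$ occurs in a tight constraint. Every constraint contains at most one of the $y_j$, with coefficient $\pm1$. Use one tight constraint for each $j$ to eliminate $y_j$ from the others. The remaining equations determine $(w^1,\dots,w^s)$. They have integer right-hand sides, and their nonzero rows are, up to sign, among \eqref{eq:rows}. By Cramer's rule, all coordinates of the vertex lie in $\frac1\Delta\Z$. The projection therefore has its vertices in $\frac1\Delta\Z^k$, and its volume is an integer multiple of $1/(k!\,\Delta^k)$. The same follows for $V$.

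\emph{Step 2: approximation.} For a positive integer $q$, let $D^{(q)}\subseteq D$ be the region obtained by requiring $w\in\frac1{q\Delta}\Z^p$. After scaling, this is a pure integer problem in $n+p$ variables. So Theorem~\ref{theo:measure} computes $V_q=\vol(D^{(q)}\cap[l,r])$ in time polynomial in the input size and $\log q$.

Let $(x,w)$ be feasible. The point $w$ is a convex combination of at most $p+1$ vertices of the slice $\{w':A'w'\le b-Ax\}$, and these vertices lie in $\frac1\Delta\Z^p$. Round all the weights but one down to multiples of $1/q$, and give the remainder to the last one. We obtain a point of the same slice in $\frac1{q\Delta}\Z^p$. Each objective changes by at most $\varepsilon=2pH/q$, where $H$ bounds all $|c'_jw|$ on $P$. Hence $D+\varepsilon(1,\dots,1)\subseteq D^{(q)}$.

Put $E=\max_j(r_j-l_j)$. The points of the box that leave it under this translation have volume at most $k\varepsilon E^{k-1}$. Therefore
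\[
V-k\varepsilon E^{k-1}\le V_q\le V .
\]
Choose $q$, of polynomial size, so that $k\varepsilon E^{k-1}<1/(k!\,\Delta^k)$. By Step~1, $k!\,\Delta^kV=\lceil k!\,\Delta^kV_q\rceil$.
\end{proof}

\section{Semigroups and lattice ideals of fixed codimension}

In this section $C\in\Z^{k\times n}$ has rank $n\ge1$, and the lattice $\Lambda=C\Z^n$ satisfies $\Lambda\cap\Z^k_+=\{0\}$. The \emph{lattice ideal}
\[
I_\Lambda=\langle z^u-z^v: u,v\in\Z_+^k,\ u-v\in\Lambda\rangle\subset S=\K[z_1,\dots,z_k]
\]
has codimension $n$, and $S/I_\Lambda$ is graded by $\Z^k/\Lambda$. If $\Lambda$ is the integer kernel of a matrix with columns $a_1,\dots,a_k\in\Z^d$, then $I_\Lambda$ is the toric ideal of the semigroup that they generate.

By Stiemke's lemma and linear programming, we find a positive integer row vector $\omega$ with $\omega C=0$. We use the definitions of Section~2 with $X=\Z^n$. The monomials in the class of $y$ are the $z^{y-Cx}$ with $x\in X(y)$. They all have $\omega$-degree $\omega y$, so $X(y)$ is finite. Also, $\omega y\ge0$ on $D$, so $D$ has finitely many integer points below any vector. Thus Lemmas~\ref{lemma:ie} and~\ref{lemma:parity} hold with the same proofs.

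The slack sets are the supports of these monomials. It is known that the $i$th Betti number of $S/I_\Lambda$ in a given class is the dimension of $\widetilde H_{i-1}$ of the complex generated by these supports (\cite[Section 2]{ps98}, \cite[Chapter 9]{ms05}). In our notation, it is $\beta_i(y)$.

\begin{lemma}\label{lemma:bound}
Let $\delta$ be the largest absolute value of an $n\times n$ minor of $C$, and put $M=n\delta\sum_j\omega_j$. If $\omega y>M$, then $\beta_i(y)=0$ for all $i$.
\end{lemma}

\begin{proof}
The argument is standard. A reduced Gr\"obner basis of $I_\Lambda$ consists of binomials $z^{u^+}-z^{u^-}$, where $u\in\Lambda$ is not the sum of two nonzero vectors of $\Lambda$ lying in a common closed orthant \cite{swz95}. Intersect $C\R^n$ with a closed orthant containing $u$. By Cramer's rule, the extreme rays of this cone are spanned by vectors of $\Lambda$ with entries at most $\delta$ in absolute value. By Carath\'eodory's theorem, $u$ is a nonnegative combination of at most $n$ of them. No coefficient exceeds $1$, since otherwise one of these vectors could be split off. Hence $|u_j|\le n\delta$ for all $j$.

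The least common multiple of the minimal generators of the initial ideal thus has $\omega$-degree at most $M$. By the Taylor resolution, the initial ideal has no syzygies of larger degree. Graded Betti numbers cannot decrease when passing to an initial ideal \cite[Theorem 8.29]{ms05}, and the claim follows.
\end{proof}

\begin{theo}\label{theo:ideal}
Fix the codimension $n$, and let $k$ be part of the input. Given $C$, the following can be computed in polynomial time.
\begin{enumerate}
\item[(a)] For each $i$, a short rational function for $\sum_{y\in\mathcal R}\beta_i(y)z^y$. Here $\mathcal R\subset\Z^k_+$ is a finite set containing exactly one representative of each class with a nonzero Betti number.
\item[(b)] The total Betti numbers, the projective dimension and the depth of $S/I_\Lambda$, and whether it is Cohen--Macaulay, Gorenstein or a complete intersection.
\item[(c)] If $I_\Lambda$ is homogeneous in the standard grading: the regularity and the Hilbert polynomial of $S/I_\Lambda$, and its graded Betti numbers and Hilbert function in any degree $h$ given in binary.
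\item[(d)] If $\Lambda$ is the integer kernel of a given matrix $(a_1,\dots,a_k)\in\Z^{d\times k}$, with $d$ arbitrary: the generating function of the semigroup $\Z_+a_1+\dots+\Z_+a_k$, as a short rational function divided by $\prod_j(1-t^{a_j})$.
\end{enumerate}
\end{theo}

\begin{proof}
Adding $Cx^0$ to $y$, with $x^0\in\Z^n$, translates $X(y)$ by $x^0$. It preserves the slack sets and the lexicographic order. Hence every class of critical vectors has exactly one member whose frame starts with $x^1=0$. Let $\mathcal R$ be the set of these members with $\omega y\le M$. By Lemmas~\ref{lemma:parity} and~\ref{lemma:bound}, it represents every class with a nonzero Betti number.

Consider the polytope $P=\{x\in\R^n:|c_jx|\le M\text{ for all }j\}$. Suppose that $y\ge0$ and $\omega y\le M$. If $Cx\le y$, then both $y$ and $y-Cx$ lie in $[0,M]^k$, so $x\in P$. For such $y$, the set $X(y)$ is therefore the same for $X=\Z^n$ as for $X=P\cap\Z^n$. In either problem, a frame with $x^1=0$ has $y\geq0$. It follows that the frames of the vectors in $\mathcal R$ are exactly the frames for $P$ with $x^1=0$ and $\omega y\le M$.

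Apply Theorem~\ref{theo:main} to $P$, and intersect each $T_\alpha$ with the polytope $\{\bx\in P^{s_\alpha}:x^1=0,\ \omega Y_\alpha\bx\le M\}$. This gives encoded sets $T'_\alpha$ such that the vectors $Y_\alpha\bx$, $\bx\in T'_\alpha$, run once through $\mathcal R$. Lemma~\ref{lemma:subst} now gives (a).

The total Betti numbers are $\sum_\alpha\beta_i^\alpha|T'_\alpha|$. They determine the projective dimension, and the depth by the Auslander--Buchsbaum formula. The ring is Cohen--Macaulay exactly when the projective dimension is $n$, and Gorenstein exactly when, in addition, the last Betti number is $1$. It is a complete intersection exactly when the first Betti number is $n$. This proves (b).

For (c), write $|y|=\sum_jy_j$. The graded Betti numbers in degree $h$ are found by counting the points of each $T'_\alpha$ with $|Y_\alpha\bx|=h$. The regularity is $\max\{|y|-i:y\in\mathcal R,\ \beta_i(y)\ne0\}$. It is found by binary search on $h$, counting the points with $|Y_\alpha\bx|\ge h$. From the minimal free resolution, the Hilbert function at $h$ is
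\[
\sum_{y\in\mathcal R,\ |y|\le h}\chi(y)\binom{h-|y|+k-1}{k-1}.
\]
Dropping the condition $|y|\le h$, and reading the binomial coefficient as a polynomial, gives the value of the Hilbert polynomial at $h$. Lemma~\ref{lemma:sum} evaluates all these counts and sums, and $k$ values determine the Hilbert polynomial.

In (d), the minimal free resolution shows that the numerator is $\sum_{y\in\mathcal R}\chi(y)\,t^{y_1a_1+\dots+y_ka_k}$. Apply Lemma~\ref{lemma:subst} to the sets $T'_\alpha$ and the matrices $(a_1,\dots,a_k)Y_\alpha$.
\end{proof}

\begin{remark}[Sumsets]
Let $\mathcal A=\{a_1,\dots,a_k\}\subset\Z^d$ have affine dimension $k-n-1$. The size of the $h$-fold sumset $\mathcal A+\dots+\mathcal A$ is the Hilbert function, at $h$, of the semigroup ring generated by the vectors $(a_j,1)$. So for fixed $n$ it is computable in polynomial time in every dimension $d$, as is the polynomial with which it agrees for large $h$.
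\end{remark}

Finally, we count the image of a box when only the dimension of the kernel is fixed.

\begin{theo}\label{theo:box}
Fix $n$. Given $u\in\Z^k_+$ and $V\in\Z^{d\times k}$ of rank $k-n$, with $d$ and $k$ arbitrary, the number of distinct vectors $Vv$ with $v\in\Z^k$ and $0\le v\le u$ can be computed in polynomial time.
\end{theo}

\begin{proof}
The case $n=0$ is trivial. Otherwise, let the columns of $C$ be a basis of the integer kernel $\Lambda$ of $V$. We must count the classes $v+\Lambda$ that meet the box. A class does so exactly when $Cx\le v$ and $-Cx\le u-v$ for some $x\in\Z^n$.

The matrix obtained by stacking $C$ and $-C$ satisfies the assumptions of this section. Let $\mathcal R\subset\Z^k\times\Z^k$ be its set of representatives. By \eqref{eq:ie} at $\eta=(v,u-v)$,
\[
[\,v+\Lambda\text{ meets the box}\,]=\sum_{(y,y')\in\mathcal R}\chi(y,y')\sum_{x\in\Z^n}[\,y\le v-Cx\le u-y'\,].
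\]
As $v$ runs over representatives of $\Z^k/\Lambda$ and $x$ runs over $\Z^n$, the vector $v-Cx$ runs once through $\Z^k$. The required number is therefore
\[
\sum_{(y,y')\in\mathcal R}\chi(y,y')\prod_{j=1}^k\max(u_j+1-y_j-y'_j,\,0).
\]
Lemma~\ref{lemma:sum}, applied to the sets $T'_\alpha$ from the proof of Theorem~\ref{theo:ideal}, computes this sum.
\end{proof}

\end{document}
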